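# How Many Serial Steps Does Training Need? A Square-Root Law up to Polynomial Changes in Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical batch size (CBS) of language models grows roughly as the square root of the data size $D$ and barely changes with the model size $N$. Existing theory derives such exponents for particular optimizers and problem classes. We prove a law that covers every architecture and optimizer, with no convexity, smoothness or spectral assumption. It counts only steps taken on real data, and it allows the gradient size to grow polynomially.

Suppose the data distribution is within KL divergence $H$ of a known distribution. Then any one-pass run with $N$-bit per-example gradients can be reproduced, up to a small constant error in total variation, in $O(1+\sqrt{HD/\log(ND)})$ steps with polynomially large batches. For the square loss with a known input law and Gaussian gradient noise, where $H$ bounds the initial excess risk, the same step count needs only $(1+\alpha)D$ examples, for any fixed $\alpha>0$. Both step bounds are tight up to constants for $H\le1$ and polynomially related $N$ and $D$.

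It follows that an excess loss scaling as $D^{-\beta}$, with $0<\beta<1$, can be reached in $O(D^{(1-\beta)/2})$ steps. This exponent is optimal. For a hierarchical Gaussian regression problem with polynomially related $N$ and $D$, we determine the minimax risk at every batch size and find a CBS of order $(D\log N)^{(1+\beta)/2}$.

## 1 Introduction

Larger batches reduce the number of serial training steps until they reach the *critical batch size*, after which they mostly waste data. McCandlish et al. (2018) quantify this threshold as the fewest examples that reach a target loss, divided by the fewest steps that reach it. H. Zhang et al. (2024) varied data size and model size separately. They measured a CBS proportional to $D^{0.47}$ at fixed $N$, and to $N^{0.087}$ at fixed $D$.

Their theory has two parts. Infinite-width limits suggest that the CBS eventually stops depending on width. An analysis of averaged SGD for least squares gives a CBS of order $D^c$, where $c$ depends on the spectrum and the target and can be zero. Neither part says whether growth with data is a general fact about learning. A task with many layers of prerequisites might force a learner to consult its data almost once per example. A much larger model might also remove the need for many serial steps.

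We study both possibilities over all architectures and optimizers. A task can force another serial step only by hiding some of its signal behind what has already been learned. The total signal is limited, and weak signal takes many examples to detect. So a task that needs $T$ steps must need about $T^2$ examples. The difficulty is to prove this without paying for the model size, since the gradients of one run can carry $ND$ bits.

### 1.1 Takeaways

> 1. Once gradient and batch sizes may grow polynomially, about $\sqrt{HD}$ steps on real data always suffice. Here $H$ is the excess loss of a known starting model.
> 2. Under Gaussian gradient noise, this costs an arbitrarily small fraction of extra data, such as the 20% used by H. Zhang et al.
> 3. On hierarchical targets these bounds are attained. The CBS is then polynomial in $D$ and polylogarithmic in $N$.

These results concern how often a learner must consult its data. Our simulations perform sequential computation on synthetic data, and this is not counted. We do not claim a wall-clock speedup, or that Adam attains the bounds.

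### 1.2 Theoretical Implications

Informal statements follow. Sections 3 and 4 give the precise ones.

**Theorem (informal version of Theorems 1 and 2).** *If a known model has excess loss at most $H$, a size-$N$ run on $D$ examples can be approximately reproduced in $O(1+\sqrt{HD/\log(ND)})$ steps, with gradient and batch sizes polynomial in $ND$. For the square loss with a known input law and Gaussian gradient noise, $1.2D$ examples suffice.*

**Theorem (informal version of Theorem 3).** *For each $b>1$ there is a Gaussian regression problem on which, for polynomially related $N$ and $D$, the best size-$N$ procedure with $T$ steps and $D$ examples has excess risk of order*
$$(T\log N)^{-(b-1)}+(D\log N)^{-\frac{b-1}{b+1}}.$$

The second result holds at a fixed size $N$, and a simple, efficient procedure attains it.

## 2 Training Models

Throughout, KL is the Kullback–Leibler divergence, TV is total variation distance, and all maps are measurable. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

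### 2.1 Sampled Gradients

Examples are drawn independently from an unknown law $P$ on a space $\mathcal Z$.

**Definition 1.** A *query of size $N$* is a map $\phi:\mathcal Z\to\{0,1\}^N$. An *$(N,B,T)$-procedure* takes $T$ steps. In each step it chooses a query, using a random seed and its past observations, and sees $\phi(z_1),\dots,\phi(z_B)$ for $B$ fresh examples. It then returns an output.

The main example of a query is the finite-precision per-example gradient of a network at its current weights. Its size is the parameter count times the precision. The architecture, loss and optimizer are arbitrary and may change between steps. Memory and computation are unrestricted.

### 2.2 Gaussian Gradients

Definition 1 restricts the learner only when an example holds more bits than a query, as in infinite-dimensional regression. Otherwise a contrived gradient can copy its batch (compare Abbe et al., 2021b). Our second model stays nontrivial when the network is much larger than an example.

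Consider the square loss with a known input law $\mu$, an unknown target $f\in L^2(\mu)$, and unit label noise. Let $f_\theta$ be a network with $N$ parameters and Jacobian $J:\mathbb R^N\to L^2(\mu)$. Model its mini-batch gradient as
$$J^*(f_\theta-f)+\mathcal N(0,\,J^*J/B).$$
This idealization keeps the covariance of the label noise and drops the noise from sampling inputs. For a linear network it is the noisy quadratic model of G. Zhang et al. (2019). Observing this gradient is equivalent to observing $f$, with white noise, on the range of $J$.

Write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

**Definition 2.** In each of its $T$ steps, a *Gaussian $(N,B,T)$-procedure* adaptively chooses a subspace $E\subset L^2(\mu)$ of dimension at most $N$. It then sees a fresh draw from $\mathcal N(\Pi_Ef,\Pi_E/B)$.

In both models, a run on $D$ examples with any batch schedule is a special case of an $(N,1,D)$-procedure.

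## 3 A Square-Root Law for Serial Steps

### 3.1 Arbitrary Data and Losses

**Theorem 1.** *Let $A$ be an $(N,1,D)$-procedure and $P_0$ a known law. Let $H>0$, $\delta\in(0,1)$ and $\Lambda\ge10ND/\delta$. There is a procedure $A'$, with size and batch size at most $\Lambda^{13}$, that takes*
$$T\le 2+4\sqrt{\frac{HD}{\delta\log\Lambda}}$$
*steps. For every $P$ with $\mathrm{KL}(P\|P_0)\le H$, the output laws of $A$ and $A'$ are within $\delta$ in total variation.*

The parameter $H$ bounds the excess log-loss of $P_0$. If the input law is known and there are $q$ possible labels, uniform labels give $H=\log q$. In Gaussian regression with known covariance and noise level, a bounded signal-to-noise ratio gives $H=O(1)$. Theorem 3 of H. Zhang et al. makes this same signal-to-noise assumption.

The procedure $A'$ keeps a list of queries. It evaluates them on real examples and fills in the rest of each example from $P_0$. It then rehearses $A$ on the completed examples and adds the rehearsal queries to its list. Each step either captures a noticeable share of $H$, or lengthens the part of the true run that the rehearsals predict. Complete proofs are in the appendices.

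At a further polynomial cost in size, $A'$ needs only batch averages. Read each query value as an integer $v$, and query the binary digits of $v,v^2,\dots,v^B$. The averages give the first $B$ power sums, which determine the multiset of values.

### 3.2 Few Steps with Almost No Extra Data

Theorem 1 bounds the fewest steps in terms of the fewest examples, but it uses large batches. With Gaussian gradients, a single run can be economical in both.

**Theorem 2.** *For each $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Let $A$ be a Gaussian $(N,1,D)$-procedure and $f_0$ a known function. Let $H>0$, $\delta\in(0,1)$ and $\Lambda\ge10ND/\delta$. There is a Gaussian $(N',B,T)$-procedure $A'$ with*
$$N'\le\Lambda^{C_\alpha},\qquad BT\le(1+\alpha)D,\qquad T\le C_\alpha\Big(1+\sqrt{\frac{HD}{\log\Lambda}}\Big).$$
*For every $f$ with $\|f-f_0\|^2\le H$, the output laws of $A$ and $A'$ are within $\delta$ in total variation.*

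Every subspace that $A'$ queries is a sum of subspaces chosen by $A$. So if $A$ trains a given network, $A'$ needs only gradients of a sum of copies of that network.

The new obstacle is to know when a rehearsal can be trusted. Estimating the signal in the newly added directions would take a number of examples that grows with their dimension. Instead, we test whether two rehearsals, driven by independent data, query overlapping directions that have not yet been measured. Reverse hypercontractivity makes this test reliable with one extra batch, and that batch is then reused for training.

### 3.3 From Loss Exponents to Step Exponents

Each trained model can serve as the reference for a longer run. This makes $H$ shrink as training proceeds.

**Corollary 1.** *Let $\beta\in(0,1)$, $c>0$ and $D\ge2$. Let $\mathcal P$ be a family of laws with $\mathrm{KL}(P\|P_0)\le c$ for a known $P_0$. Suppose that for each $d\le D$, some $(N,1,d)$-procedure outputs a law $\hat P$ with $\mathbb E\,\mathrm{KL}(P\|\hat P)\le cd^{-\beta}$ for all $P\in\mathcal P$.*

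*Then a procedure with size and batch size $(ND)^{O(1)}$ achieves $\mathrm{KL}(P\|\hat P)\lesssim D^{-\beta}$, with probability at least $0.9$, in*
$$T\lesssim\log D+\sqrt{D^{1-\beta}/\log(ND)}$$
*steps. The constants depend only on $\beta$ and $c$. The same holds for Gaussian procedures, with squared $L^2$ distance in place of KL. In that case $O(D)$ examples suffice, with a batch size that varies over time.*

> **Takeaway on serial steps.** Suppose the optimal excess loss is of order $D^{-\beta}$ and remains so when the model is enlarged polynomially. For the enlarged models, the ratio of fewest examples to fewest steps then has exponent at least $(1+\beta)/2$ in $D$.

## 4 A Matching Critical Batch Size Scaling Law

### 4.1 Hierarchical Targets

Index the features by the nonempty binary strings $v$, viewed as the nodes of a tree. The unknown is a path $s\in\{0,1\}^{\mathbb N}$, and $s|j$ denotes its first $j$ bits. Fix square-summable coefficients $c_1\ge c_2\ge\dots\ge0$, and put $\tau_j=\sum_{i>j}c_i^2$.

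For sampled gradients, the data are
$$y=\sum_{j\ge1}c_j\,x_{s|j}+\varepsilon,\qquad x_v,\ \varepsilon\ \text{independent }\mathcal N(0,1).$$
Write $w_s$ for the coefficient vector. The excess risk of an estimate $\hat w$ is $\|\hat w-w_s\|^2$. Rescaling the coordinates gives any prescribed positive diagonal covariance and changes none of the results.

For Gaussian gradients, the target is $f_s=\sum_jc_j\psi_{s|j}$ for an orthonormal family $(\psi_v)$, and we identify $f_s$ with $w_s$. For instance, the monomials $\psi_v(x)=\prod_{i\le|v|}x_{2i-1+v_i}$ in uniform random signs give staircase polynomials (Abbe et al., 2021a).

Let $\mathcal R(N,B,T)$ be the infimum, over $(N,B,T)$-procedures, of the worst-case expected excess risk. As in the theoretical part of H. Zhang et al., the CBS $B^*(N,D)$ is the largest order of $B$ for which $\mathcal R(N,B,D/B)\lesssim\mathcal R(N,1,D)$.

### 4.2 Decoupling Data Size and Model Size

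**Theorem 3.** *Fix $b>1$ and $\kappa\ge1$, and let $c_j^2=j^{-b}$. Let $N$ be sufficiently large, and let $D=BT$ satisfy $N^{1/\kappa}\le D\le N^\kappa$. In both training models,*
$$\mathcal R(N,B,T)\asymp(T\log N)^{-(b-1)}+(D\log N)^{-\beta},\qquad\beta=\frac{b-1}{b+1},$$
*with constants depending only on $b$ and $\kappa$. Consequently,*
$$B^*(N,D)\asymp(D\log N)^{(1+\beta)/2}.$$

So the exponent in Corollary 1 is optimal for every $\beta\in(0,1)$. As $b\downarrow1$, the squared coefficients approach Zipf's law and the CBS exponent approaches $1/2$.

Within the range of the theorem, risk of order $k^{1-b}$ takes a number of steps of order $(k/\log N)(1+k^b/B)$. This is the form that H. Zhang et al. fit to their runs. It also shows that the CBS here, $k^b$, is a function of the loss alone, as Kaplan et al. (2020) proposed. The two descriptions are therefore compatible.

The same family shows that Theorems 1 and 2 have the right dependence on $H$, $D$ and the logarithm.

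**Proposition 1.** *Fix $\kappa\ge1$. Let $N$ be sufficiently large, $D\le N^\kappa$, $H\le1$ and $HD\ge C_\kappa\log N$. In both models there is a family of targets, within divergence $H$ of a known reference, with the following properties.*

1. *An $(N,1,D)$-procedure has excess risk at most $H/8$ with probability at least $0.9$ on every target.*
2. *Any procedure with size and total data at most $N^\kappa$ that has excess risk below $H/4$, with probability at least $0.1$ on every target, takes $T\gtrsim\sqrt{HD/\log N}$ steps.*

*The constants depend only on $\kappa$.*

> **Takeaway on model size.** On hierarchical targets, the best size-$N$ procedure learns about $\log N$ levels per step. Squaring the size changes the CBS by only a constant factor.

## 5 Related Work

**Critical batch size.** The empirical background is McCandlish et al. (2018), Kaplan et al. (2020) and H. Zhang et al. (2024). For smooth convex losses, batch sizes $D^{1/2}$ and, with acceleration, $D^{3/4}$ preserve the worst-case rate (Dekel et al., 2012; Cotter et al., 2011). Jain et al. (2018) treat least squares. Recent work on linear and kernel regression covers momentum (Morwani et al., 2026; J.-N. Wang et al., 2026) and SignSGD (Z. Wang et al., 2026). J.-N. Wang et al. obtain the CBS exponent $(1+\beta)/2$ for Polyak momentum, where $\beta$ is that method's loss exponent. There it comes from acceleration on a fixed kernel. Corollary 1 gives this exponent without structural assumptions, for a much broader class of procedures.

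**Adaptivity lower bounds.** Chain constructions for parallel optimization go back to Nemirovski (1994), where the learner has local access to one fixed objective. Our lower bounds also let the learner choose the architecture and the loss. Their information argument follows the hide-and-seek method of Shamir (2014). Interactive estimation is studied by Joseph et al. (2019) and Acharya et al. (2022), and tree-sparse sensing by Soni and Haupt (2014).

**Speculation and simulation.** Closest in spirit are Anari et al. (2025), who sample from $n$-dimensional distributions in $\tilde O(\sqrt n)$ rounds. They verify drafts with oracles for conditional marginals or means, which a learner does not have. We borrow several other ideas:

- pinning a random number of observations (Montanari, 2008; Raghavendra and Tan, 2012);
- finding an algorithm's likely queries by simulating it (Impagliazzo and Rudich, 1989);
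- using the divergence from a reference law as a budget (Feldman, 2017).

## 6 Concluding Remarks

In both training models, and up to polynomial changes in size, the worst-case number of steps that a $D$-example run requires is of order $1+\sqrt{HD/\log N}$. This holds for $H\le1$ and polynomially related $N$ and $D$. Polynomial growth of the CBS with data, together with weak dependence on model size, thus arises without linearity or infinite-width limits.

Three questions remain open. We do not know whether Theorem 1 holds with $O(D)$ examples, or whether the polynomial enlargement is necessary. We also do not know when the rehearsals can be made cheap enough to save real time.

## References

- Abbe, Boix-Adserà, Brennan, Bresler, Nagaraj (2021a). The staircase property. *NeurIPS*.
- Abbe, Kamath, Malach, Sandon, Srebro (2021b). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
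- Acharya, Canonne, Sun, Tyagi (2022). The role of interactivity in structured estimation. arXiv:2203.06870.
- Anari, Baronio, Chen, Haqi, Koehler, Li, Vuong (2025). Parallel sampling via autospeculation. arXiv:2511.07869.
- Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- Cotter, Shamir, Srebro, Sridharan (2011). Better mini-batch algorithms via accelerated gradient methods. *NeurIPS*.
- Dekel, Gilad-Bachrach, Shamir, Xiao (2012). Optimal distributed online prediction using mini-batches. *JMLR*.
- Feldman (2017). A general characterization of the statistical query complexity. *COLT*.
- Impagliazzo, Rudich (1989). Limits on the provable consequences of one-way permutations. *STOC*.
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. *JMLR*.
- Joseph, Mao, Neel, Roth (2019). The role of interactivity in local differential privacy. arXiv:1904.03564.
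- Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- McCandlish, Kaplan, Amodei, OpenAI Dota Team (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Morwani, Meterez, Nair, Kakade (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Mossel, Oleszkiewicz, Sen (2013). On reverse hypercontractivity. *GAFA*.
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Raghavendra, Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.
- Soni, Haupt (2014). On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. *IEEE Trans. Inf. Theory*.
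- J.-N. Wang, Huang, Li, Z. Wang, Wu (2026). Momentum in large-batch training. arXiv:2609.02728.
- Z. Wang, Li, J.-N. Wang, L. Wang, J. Wang, Wu (2026). When and how SignSGD outperforms SGD. arXiv:2611.16560.
- G. Zhang et al. (2019). Which algorithmic choices matter at which batch sizes? *NeurIPS*.
- H. Zhang, Morwani, Vyas, Wu, Zou, Ghai, Foster, Kakade (2024). How does critical batch size scale in pre-training? arXiv:2410.21676.

## Appendix A Proof of Theorem 1

Set
$$K=\log\Lambda,\qquad R=\big\lfloor4\sqrt{HD/(\delta K)}\big\rfloor+1,\qquad\eta=\Lambda^{-4},\qquad M=\lceil\Lambda^{11}\rceil.$$
If $R+1\ge D$, take $A'=A$. Otherwise $R<D$, which implies $H\le KD$. Recall that $ND\le\delta\Lambda/10$.

**Completed examples.** Let $V$ be a finite partition of $\mathcal Z$. Let $P^V$ be the law that draws a cell according to $P$, and then draws a point of that cell according to $P_0$. Define
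$$\Phi(V)=\sum_{C\in V}P(C)\log\frac{P(C)}{P_0(C)}.$$
By data processing, $\Phi$ lies in $[0,H]$ and is nondecreasing under refinement.

Let $V\vee\phi$ be the refinement of $V$ by a query $\phi$, and let $\phi_\#P$ be the law of $\phi$ under $P$. The chain rule and data processing give
$$\Delta_V(\phi):=\Phi(V\vee\phi)-\Phi(V)=\mathrm{KL}(P^{V\vee\phi}\|P^V)\ge\mathrm{KL}(\phi_\#P\,\|\,\phi_\#P^V).\tag{1}$$
Say that $V$ *covers* $\phi$ if $\Delta_V(\phi)\le\eta$. This notion appears only in the analysis.

**The procedure.** Let $V_0$ be the trivial partition. For $r=0,\dots,R$, do the following.

1. In one step, observe the $V_r$-cells of $MD$ fresh examples. Resample each example from $P_0$ within its cell, choosing arbitrarily if the cell is $P_0$-null. This yields $MD$ independent draws from $P^{V_r}$.
2. If $r<R$, draw $J$ uniformly from $\{0,\dots,M-1\}$. Run $J$ independent copies of $A$ on disjoint draws. Refine $V_r$ by all their queries to obtain $V_{r+1}$.
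3. If $r=R$, run $A$ once on the draws and return its output.

There are $R+1$ steps. The size is at most $RMDN\le\Lambda^{13}$, and the batch size is $MD\le\Lambda^{13}$.

**Rehearsals are covered.** Given the partitions, let $q_r$ be the probability that a fresh run of $A$ on $P^{V_r}$ makes a query that $V_{r+1}$ does not cover.

Condition on $V_r$ and consider $M$ independent runs. Let $U_j$ be the refinement of $V_r$ by the first $j$ of them. Every query $\phi$ of run $j+1$ satisfies $\Delta_{U_j}(\phi)\le\Phi(U_{j+1})-\Phi(U_j)$, and these increments sum to at most $H$. Averaging over $J$ and applying Markov's inequality gives $\mathbb Eq_r\le H/(M\eta)$.

Hence $q_r\le\eta$ for all $r<R$, except with probability $RH/(M\eta^2)\le\delta/100$. From now on, fix partitions with this property.

**Coverage of the true run rarely recedes.** Let $\nu$ and $\nu_r$ be the laws of the seed and observations of $A$ under $P$ and $P^{V_r}$. Let $\sigma_r$ be the first time $t$ at which $V_r$ does not cover the query $\phi_t$. Set $\sigma_r=D+1$ if there is no such time, and put $p_r=\nu(\sigma_r\le D)$.

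For any of these times $\sigma$, the *run stopped at $\sigma$* consists of the seed and the observations before $\sigma$. It determines $\sigma$ and all queries up to that time. By (1) and the chain rule, the stopped laws satisfy
$$\mathrm{KL}(\nu^\sigma\|\nu_r^\sigma)\le\mathbb E_\nu\sum_{t<\sigma}\Delta_{V_r}(\phi_t).\tag{2}$$
For $\sigma=\sigma_r$ the right side is at most $D\eta$. Pinsker's inequality then gives
$$\mathrm{TV}(\nu^{\sigma_r},\nu_r^{\sigma_r})\le\sqrt{D\eta}.\tag{3}$$

The event $\{\sigma_{r+1}<\sigma_r\}$ is determined by the run stopped at $\sigma_r$, and its $\nu_r$-probability is at most $q_r$. Its $\nu$-probability is therefore at most $\zeta:=2\sqrt{D\eta}$. Our parameters give $R\zeta\le\delta/4$.

Put $a_r=\mathbb E_\nu(\sigma_{r+1}-\sigma_r)_+$. Telescoping and a union bound give
$$\sum_{r<R}a_r\le D+RD\zeta\le2D,\qquad p_{r+1}\ge p_R-\delta/4\quad(r<R).\tag{4}$$

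**Every step makes progress.** Put $e_r=\Phi(V_{r+1})-\Phi(V_r)$, so that $\sum_re_r\le H$. For $t<\sigma_{r+1}$, monotonicity of $\Phi$ gives
$$\Delta_{V_r}(\phi_t)\le\Phi(V_{r+1}\vee\phi_t)-\Phi(V_r)\le e_r+\eta.$$
For $t<\sigma_r$ we have the better bound $\eta$. So for $\sigma=\sigma_{r+1}$, the right side of (2) is at most $D\eta+e_ra_r$.

The event $\{\sigma_{r+1}\le D\}$ has probability $p_{r+1}$ under $\nu$ and probability $q_r\le\eta$ under $\nu_r$. The divergence between Bernoulli laws with means $p$ and $q$ is at least $p(\log(p/q)-1)$.

Suppose that $p_R>\delta/2$. Then (4) gives $p_{r+1}\ge\delta/4$ for every $r<R$, so
$$e_ra_r\ge\frac\delta4\Big(\log\frac\delta{4\eta}-1\Big)-D\eta\ge\frac{\delta K}8.$$
By Cauchy–Schwarz,
$$R\sqrt{\delta K/8}\le\sum_{r<R}\sqrt{e_ra_r}\le\sqrt{2HD}.$$
This contradicts the choice of $R$. Hence $p_R\le\delta/2$.

On the event $\{\sigma_R=D+1\}$, the stopped run is the whole run. So (3) gives $\mathrm{TV}(\nu,\nu_R)\le p_R+\sqrt{D\eta}\le5\delta/8$. Adding the exceptional probability $\delta/100$ completes the proof. ∎

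## Appendix B Proof of Theorem 2

We use Gaussian reverse hypercontractivity (Borell, 1982; see also Mossel et al., 2013) in the following form. Let $U$ and $Y$ be jointly Gaussian standard vectors with cross-covariance $rI$, where $r\ge0$. If $0<q\le1-r$, then all nonnegative functions $g_1,g_2$ satisfy
$$\mathbb E[g_1(U)g_2(Y)]\ge\big(\mathbb Eg_1(U)^q\;\mathbb Eg_2(Y)^q\big)^{1/q}.\tag{5}$$

Subtracting $f_0$, assume that $\|f\|^2\le H$. Set
$$K=\log\Lambda,\qquad\ell=\lceil18/\alpha\rceil,\qquad\gamma=1/\ell,\qquad m=\big\lceil\ell\big(1+\sqrt{HD/K}\big)\big\rceil.$$
If $D<\ell m$, take $A'=A$. Otherwise set
$$n=\lceil D/m\rceil,\qquad B=\Big\lceil\frac n{1-\gamma}\Big\rceil,\qquad\rho=\Lambda^{-16\ell},\qquad M=\lceil\Lambda^6/\rho^2\rceil.$$
Since $n\le2D/m$, we have
$$nH/K\le F:=2m/\ell^2.\tag{6}$$
Pad $A$ with empty queries so that it consists of $m$ blocks of $n$ steps.

### B.1 The Simulator

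We first describe the simulator in terms of a table. Section B.2 implements it with gradient steps.

**The table.** Its rows are $X_t=f+\sqrt{1-\gamma}\,Z_t$, where the $Z_t$ are independent white noises. They form $m+1$ blocks of $n$ rows. Only finite-dimensional projections of rows are ever revealed.

Orthogonal components of white noise are independent. Induction over successive revelations therefore gives the following fact.

$(\star)$ *Given the history, the components of the rows orthogonal to everything revealed about them are independent and have their original laws.*

**Drafts.** A *state* $h$ of $A$ consists of its seed and past observations. Let $E$ be a finite-dimensional subspace and let $z\in E^n$. The *draft* $(h,E,z)$ continues $A$ from $h$ for $n$ steps. If $G_t$ is the projection onto the $t$-th queried subspace, the draft answers
$$G_t\big(z_t+\sqrt\gamma\,\Pi_EZ'_t+\Pi_{E^\perp}Z'_t\big),\tag{7}$$
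where $Z'_t$ is fresh white noise. A *drafted projection* is $G_t$, taken from a fresh draft at a uniformly random time $t$.

**Stages and epochs.** The simulator keeps a current block $i$, a state $h$ and a subspace $V$, initially $\{0\}$. It works in *epochs*. At the start of each epoch it sets $V_0=V$. An epoch is a sequence of *stages*, each of the following form.

1. Reveal the projections $z$ of block $i$ onto $V_0$. Draw $M$ drafted projections from $(h,V_0,z)$ and add their ranges to $V$. Put $W=V\cap V_0^\perp$ and $\Pi=\Pi_{V^\perp}$.
2. Reveal the projections $u$ of block $i$ and $u'$ of block $i+1$ onto $W$.
3. Average $M$ independent copies of $\mathrm{tr}(\Pi G\Pi G')/N$, a quantity in $[0,1]$. Here $G$ is drafted from $(h,V,z+u)$, and $G'$ is drafted independently from $(h,V,z+u')$. The stage *passes* if the average $\hat\Omega$ is at most $\rho/2$.
4. If the stage passes, *commit*: run a fresh draft $(h,V,z+u)$, replace $h$ by its final state, and increase $i$ by one.

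An epoch ends after one failure or after $\ell$ passes. The simulator returns the output of $A$ after $m$ commits. It aborts if the number of failures exceeds $F$. In either case there are at most $m+F$ stages and at most $m/\ell+F+1$ epochs.

### B.2 Steps, Data and Size

One gradient step on $E$ supplies the $E$-projections of one block. To obtain them, first add noise to the observation to raise its variance from $1/B$ to $(1-\gamma)/n$. Then add $\xi_t-\bar\xi$, where $\xi_1,\dots,\xi_n$ are independent $\mathcal N(0,(1-\gamma)\Pi_E)$ with average $\bar\xi$. The results are independent $\mathcal N(\Pi_Ef,(1-\gamma)\Pi_E)$.

Orthogonal parts of one step are independent, so they can supply different blocks. When part of a projection is already revealed, we use only the missing orthogonal part.

An epoch is implemented as follows.

- An opening step supplies $z$ for the first stage.
- Each stage takes one step on $V$. Its $W$-part supplies $u$, and its $V_0$-part supplies $z$ for the next block.
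- The test is postponed. We commit tentatively and carry out the next stage's enlargement and step. That step covers block $i+1$ on a superspace of $W$, so it supplies $u'$, and we now run the test.
- If the test fails, we discard the tentative commit, the tentative enlargement, and all of the last step except $u'$. The test does not depend on anything discarded.
- If no further stage is planned in the epoch, a closing step supplies $u'$.

This reproduces the simulator's law. An epoch with $j$ stages costs $j+2$ steps. Using $m\ge\ell\ge18$, we may take
$$T\le m+F+2(m/\ell+F+1)\le m(1+5/\ell).$$
Since $D/m\ge\ell$, we also have $n\le(1+1/\ell)D/m$ and $B\le(1+3/\ell)n$. Hence
$$BT\le e^{9/\ell}D\le(1+\alpha)D.$$
Each stage adds at most $MN$ dimensions, so the size is at most $DMN\le\Lambda^{32\ell+7}$.

### B.3 Analysis of One Stage

Condition on the history at the start of an epoch and on the $V_0$-projections of all remaining rows. Consider the *optimistic* version of the epoch. It commits regardless of the tests, for $\ell$ stages or until $A$ ends. The actual stages of the epoch are an initial segment of the optimistic ones. It therefore suffices to bound nonnegative error terms for optimistic stages.

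In an optimistic stage, $h$ and $V$ depend only on the conditioned data, on blocks before $i$, and on internal randomness. Condition on these as well. By $(\star)$, the $2n$ rows of $(u,u')$ are then independent $\mathcal N(\Pi_Wf,(1-\gamma)\Pi_W)$.

Let $Q(u)$ be the mean drafted projection of $(h,V,z+u)$, and let $\bar Q=\mathbb E\,Q(u)$. Define
$$\Omega=\mathbb E[\hat\Omega\mid u,u']=\frac{\mathrm{tr}\big(\Pi Q(u)\Pi Q(u')\big)}N,\qquad\omega=\mathbb E\,\Omega=\frac{\|\Pi\bar Q\Pi\|_{\mathrm{HS}}^2}N,$$
where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. Call the stage *light* if $n\|\Pi_Wf\|^2\le K$.

**Lemma 1.** *An optimistic stage is light and fails with probability at most $2/\Lambda$.*

*Proof.* Let $\mathbb E_0$ denote expectation when the rows of $(u,u')$ have mean zero instead. Under this law, (7) shows that the draft $(h,V,z+u)$ has the same distribution as the draft $(h,V_0,z)$. Let $Q_0$ be the mean drafted projection of the latter. Then $\mathbb E_0\Omega=\|\Pi Q_0\Pi\|_{\mathrm{HS}}^2/N$.

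Let $\hat Q$ be the average of the $M$ projections drawn in item 1. Their ranges lie in $V$, so $\Pi\hat Q=0$ and
$$\mathbb E_0\Omega\le\|Q_0-\hat Q\|_{\mathrm{HS}}^2/N.$$
Those projections are independent, have mean $Q_0$, and have squared norm at most $N$. Averaged over them, the right side is at most $1/M$.

In a light stage, the likelihood ratio of $(u,u')$ with respect to the mean-zero law has second moment
$$\exp\big(2n\|\Pi_Wf\|^2/(1-\gamma)\big)\le\Lambda^4.$$
Cauchy–Schwarz and $\Omega^2\le\Omega$ give $\omega\le\Lambda^2\sqrt{\mathbb E_0\Omega}$. By the inequalities of Markov and Jensen, the probability in the lemma is at most $2\Lambda^2/(\rho\sqrt M)\le2/\Lambda$. ∎

Put $g=\Pi f$. The *corrected draft* adds $G_tg$ to each answer of the draft $(h,V,z+u)$. Let $d(u)$ be the total variation distance between the draft and the corrected draft.

**Lemma 2.** *In an optimistic stage, $\mathbb E[d(u)\mathbf 1\{\text{pass}\}]\le2/\Lambda$.*

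*Proof.* The noise in (7) has covariance at least $\gamma I$ on the range of $G_t$. The chain rule bounds the divergence from the draft to the corrected draft by $n\langle g,Q(u)g\rangle/(2\gamma)$. By Pinsker's inequality and $g=\Pi g$,
$$\mathbb E\,d(u)^2\le n\ell\,\langle g,\bar Qg\rangle\le n\ell H\sqrt{N\omega}\le\Lambda^2\sqrt\omega.\tag{8}$$
The last step uses $n\ell H\le DK$, which follows from (6).

Let $p=\Pr(\Omega\le\rho)$. The two drafts in item 3 use $(u,u')$ only through $Y=(u,u')+\sqrt\gamma\,\xi$, where $\xi$ collects the $W$-components of their fresh noises. Hence $\Omega=\mathbb E[\varphi(Y)\mid u,u']$ for some function $\varphi$ with values in $[0,1]$ and mean $\omega$.

After standardization, $(u,u')$ and $Y$ have correlation $\sqrt{1-\gamma}\le1-\gamma/2$. Apply (5) with $q=\gamma/2$, and use $\varphi^q\ge\varphi$:
$$\rho\ge\mathbb E\big[\mathbf 1\{\Omega\le\rho\}\,\varphi(Y)\big]\ge(p\omega)^{2/\gamma}.$$
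Thus $p\omega\le\rho^{\gamma/2}=\Lambda^{-8}$. Cauchy–Schwarz and (8) now give
$$\mathbb E\big[d(u)\mathbf 1\{\Omega\le\rho\}\big]\le\Lambda\,p^{1/2}\omega^{1/4}\le\Lambda(p\omega)^{1/4}\le1/\Lambda.$$

If instead $\Omega>\rho$, then $\hat\Omega$ has conditional variance at most $\Omega/M$. By Chebyshev's inequality, the stage passes with conditional probability at most $4/(M\rho)\le1/\Lambda$. Adding the two cases proves the lemma. ∎

### B.4 Conclusion

Define an *ideal* process that follows the simulator, with two changes. Its commits answer $G_t(X_t+\sqrt\gamma\,Z''_t)$, where $Z''_t$ is fresh white noise. On an abort, it finishes the remaining blocks with answers of the same form.

The variables $X_t+\sqrt\gamma\,Z''_t$ are independent copies of $f$ plus unit white noise, and they are fed to $A$ in order. So the ideal output has exactly the law of the output of $A$, whatever the tests do.

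At a commit, the current block has been revealed exactly on $V$. By $(\star)$, the ideal commit has the conditional law of the corrected draft. All other transitions of the two processes have the same conditional laws. Couple the commits maximally. The outputs then differ with probability at most
$$\Pr(\text{abort})+\mathbb E\sum_{\text{stages}}d(u)\mathbf 1\{\text{pass}\},$$
with both terms evaluated under the simulator.

Failed stages belong to different epochs, so their subspaces $W$ are mutually orthogonal. Hence at most $nH/K\le F$ of them are not light, and an abort requires a light failure.

There are at most $\ell(m/\ell+F+1)\le3m\le D$ optimistic stages. Lemmas 1 and 2 bound the total error by $4D/\Lambda\le\delta$. ∎

## Appendix C Proof of Corollary 1

Set
$$J=\lceil\log_2D\rceil,\qquad d_j=\lceil D/2^j\rceil,\qquad\delta_j=\frac1{40(j+1)^2},\qquad H_j=\frac{c\,d_j^{-\beta}}{\delta_j},\qquad\Lambda=\frac{10ND}{\delta_J}.$$
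For $j=J,J-1,\dots,0$, apply Theorem 1 to the $d_j$-example procedure, with error $\delta_j$ and divergence bound $H_{j+1}$. Use the previous phase's output as the reference. The first phase uses $P_0$, which is valid because $H_{J+1}\ge c$.

If the reference of phase $j$ is valid, Markov's inequality shows that its output has divergence at most $H_j$, except with probability $2\delta_j$. These probabilities sum to less than $0.1$, and $H_0=40cD^{-\beta}$.

Since $d_j\le2d_{j+1}$, the number of steps in phase $j$ is
$$\lesssim1+(j+2)^2\,2^{-j(1-\beta)/2}\sqrt{D^{1-\beta}/\log\Lambda}.$$
Summing over $j$ gives the claim.

In the Gaussian model, use Theorem 2 with $\alpha=1$. The total number of examples is at most $2\sum_jd_j\lesssim D$. ∎

## Appendix D Complete Proofs in Section 4

### D.1 No Procedure Descends the Tree Quickly

**Lemma 3.** *Fix the first $j_0$ bits of $s$, and let the others be uniform. In either model, consider an $(N,B,T)$-procedure, and set*
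$$L=\big\lceil\log_2\big(10^4(1+\tau_0)N(BT)^2\big)\big\rceil.$$
*Then $\Pr\big(\|\hat w-w_s\|^2<\tfrac12\tau_{j_0+TL+3}\big)<0.1$.*

*Proof.* Put $j_t=j_0+tL$. We compare the true run with a *hybrid* run, in which step $t$ sees the target truncated at depth $j_t$. In the hybrid run, given $s|j_{t-1}$, the query at step $t$ is independent of the later bits of $s$.

*Sampled gradients.* Let $P_s$ be the true law. Define its truncation $P_s^j$ by
$$y\mid x\sim\mathcal N\Big(\sum_{i\le j}c_ix_{s|i},\,1+\tau_j\Big).$$
Let $P_\varnothing$ be the law under which $y\sim\mathcal N(0,1+\tau_0)$ is independent of $x$. Expectations and informations in this paragraph and the next are under $P_\varnothing$. Let $p_s=dP_s/dP_\varnothing$. A Gaussian integral gives $\mathbb Ep_s^2=1+\tau_0$. Let $\mathcal C$ be generated by $y$ and the features of depth at most $j_t$. Then $P_s^{j_t}$ has density $\mathbb E[p_s\mid\mathcal C]$.

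For a node $v$ of depth $j_t$, let $X_v$ collect the features strictly below $v$. Fix a query $\phi$, and put $I_v=I(\phi;X_v\mid\mathcal C)$. The $X_v$ are independent given $\mathcal C$, so $\sum_vI_v\le N\log2$. If $s|j_t=v$, then $p_s$ is a function of $(\mathcal C,X_v)$. By Cauchy–Schwarz and Pinsker's inequality,
$$\mathrm{TV}(\phi_\#P_s,\phi_\#P_s^{j_t})\le\mathbb E\Big[p_s\,\mathrm{TV}\big(\mathrm{law}(\phi\mid\mathcal C,X_v),\,\mathrm{law}(\phi\mid\mathcal C)\big)\Big]\le\sqrt{(1+\tau_0)I_v/2}.$$

Averaging over the $2^L$ possible nodes $v$ gives at most $\sqrt{(1+\tau_0)N2^{-L}}$. Now sum over the $BT$ examples, taking expectations in the hybrid run. The two joint laws of $s$ and the transcript are within $0.01$ in total variation.

*Gaussian gradients.* Truncate $f_s$ by deleting its terms beyond depth $j_t$. The deleted part $g$ lies in the closed span $E_v$ of the features strictly below $v=s|j_t$. These spans are mutually orthogonal.

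For a projection $G$ of rank at most $N$, we have $\|Gg\|^2\le\tau_0\,\mathrm{tr}(G\Pi_{E_v})$. Its average over $v$ is at most $\tau_0N2^{-L}$. The divergence from the hybrid joint law to the true one is therefore at most $BT\tau_0N2^{-L}/2$. Again the total variation distance is at most $0.01$.

*The output.* In the hybrid run, $\hat w$ is independent of the bits after $j_T$, given the earlier bits. Sort the continuations of $s|j_T$ into 16 classes by their next four bits. Targets in different classes have squared distance at least $2\tau_{j_T+3}$. So at most one class contains a target at squared distance less than $\tau_{j_T+3}/2$ from $\hat w$. The true success probability is at most $1/16+0.01<0.1$. ∎

### D.2 Looking Ahead

**Lemma 4.** *Fix $\kappa\ge1$ and an upper bound on $\tau_0$. There is a constant $C$ such that the following holds in both models for sufficiently large $N$. Let $L=\lfloor\frac14\log_2N\rfloor$, $1\le R\le N^\kappa$, $k=(R+1)L$ and $C/c_k^2\le n\le N^\kappa$. Then $R$ successive queries of size $N$, each averaged over $n$ examples, recover $s|RL$ with probability at least $1-N^{-2\kappa}$.*

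*Proof.* Given the current prefix, average $yx_v$ over the examples, for each node $v$ in the next $2L$ levels below that prefix. Up to sign, this is the gradient of a linear model at zero weights. There are at most $2\sqrt N$ such nodes. Score each continuation of length $2L$ by summing these averages along it. Append the first $L$ bits of the best continuation to the prefix.

Suppose the current prefix is correct. A continuation that errs within its first $L$ bits differs from the true one at $d$ levels, where $L<d\le2L$. The true score minus its score is an average of $n$ copies of $y\xi$. Here $\xi$ is a centered Gaussian of variance $2d$, and $\mathbb E\,y\xi\ge dc_k$.

The product $y\xi$ has subexponential norm $O(\sqrt d)$, and $dc_k^2\le\tau_0$. By Bernstein's inequality, the score difference is below $dc_k/2$ with probability at most $e^{-c'ndc_k^2}\le e^{-c'CL}$, for a constant $c'>0$. For large $C$, a union bound over $R4^L$ comparisons gives failure probability at most $N^{-2\kappa}/2$.

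For finite precision, clip each $yx_v$ to $[-N,N]$ and round it to a multiple of $N^{-\kappa}$. The query then has $O(\sqrt N\log N)\le N$ bits. The probability that any clipping occurs is $e^{-\Omega(N)}$. Rounding changes a score difference by at most $dN^{-\kappa}<dc_k/2$.

In the Gaussian model, query the span of the same features. A score difference is Gaussian, with mean at least $dc_k$ and variance $2d/n$. The same union bound applies. ∎

### D.3 Proof of Theorem 3

Here $\tau_j\asymp j^{1-b}$ for $j\ge1$.

**Upper bound.** Let $L$ and $C$ be as in Lemma 4. For a small constant $c_0>0$, take
$$R=\min\Big\{T,\ \big\lfloor c_0(D/L^b)^{1/(b+1)}\big\rfloor\Big\}.$$
For large $N$ we have $R\ge1$. Repeat each query for $\lfloor T/R\rfloor$ steps. It then receives $n\ge D/(2R)\ge C(2RL)^b$ examples, so Lemma 4 applies.

Output the coefficients $c_1,\dots,c_{RL}$ along the recovered path. The expected excess risk is at most $\tau_{RL}+4\tau_0N^{-2\kappa}$. This has the claimed order, because
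$$RL\asymp\min\big\{T\log N,\ (D\log N)^{1/(b+1)}\big\}.$$

**Lower bound from steps.** Lemma 3 with $j_0=0$ gives $\mathcal R(N,B,T)\gtrsim(T\log N)^{1-b}$.

**Lower bound from data.** Let $k=\lceil C_2(D\log N)^{1/(b+1)}\rceil$, with $C_2$ chosen below. Suppose an $(N,1,D)$-procedure has expected excess risk at most $\tau_{2k+3}/4$ for every $s$. By Markov's inequality, its risk is below $\tau_{2k+3}/2$ with probability at least $1/2$.

Restrict attention to paths with a fixed prefix of length $k$. Their common truncation at depth $k$ is a known reference. For sampled gradients,
$$\mathrm{KL}(P_s\|P_s^k)=\tfrac12\log(1+\tau_k)\le\tau_k.$$
For Gaussian gradients, the squared distance to the truncation is $\tau_k$.

Apply Theorem 1, or Theorem 2 with $\alpha=1$, taking $H=\tau_k$, $\delta=1/4$ and $\Lambda=40ND$. The resulting procedure has risk below $\tau_{2k+3}/2$ with probability at least $1/4$. Its size and total data are $N^{O(1)}$, and it takes $T'\lesssim1+\sqrt{\tau_kD/\log N}$ steps.

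Its parameter in Lemma 3 is some $L'\lesssim\log N$. Hence, for a constant $C_1$ that does not depend on $C_2$,
$$T'L'\le C_1\Big(\log N+\sqrt{k^{1-b}D\log N}\Big)\le k,$$
once $C_2$ and then $N$ are large enough. Lemma 3 with $j_0=k$ now bounds the success probability by $0.1$, a contradiction. Therefore
$$\mathcal R(N,B,T)\ge\tau_{2k+3}/4\gtrsim(D\log N)^{-\beta}.$$

**The CBS.** The first term of the risk is of at most the order of the second exactly when $T\log N\gtrsim(D\log N)^{1/(b+1)}$. This is equivalent to $B\lesssim(D\log N)^{b/(b+1)}$, and $b/(b+1)=(1+\beta)/2$. ∎

### D.4 Proof of Proposition 1

Let $L$ and $C$ be as in Lemma 4. For a small constant $c_0>0$, set $R=\lfloor c_0\sqrt{HD/L}\rfloor$ and $k=(R+1)L$. A large $C_\kappa$ ensures that $R\ge7$.

Take $c_j^2=H/k$ for $j\le k$, and $c_j=0$ for $j>k$. Then $\|f_s\|^2=H$ and $\mathrm{KL}(P_s\|P_\varnothing)=\frac12\log(1+H)\le H$.

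For small $c_0$, the value $n=\lfloor D/R\rfloor$ is at least $Ck/H$. By Lemma 4, a procedure recovers the first $RL$ levels with probability at least $0.9$. Its excess risk is then $H/(R+1)\le H/8$. This proves the first claim.

Now consider a procedure with size and total data at most $N^\kappa$. Its parameter in Lemma 3 is some $L'\lesssim\log N$. If $TL'+3\le k/2$, then $\tau_{TL'+3}\ge H/2$. In that case, for some $s$, its risk is below $H/4$ with probability less than $0.1$. So success on every target requires
$$T\gtrsim k/\log N\asymp\sqrt{HD/\log N}.\qquad∎$$
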